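\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}

\title{A short proof of the guarantees for learned perturbation sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perturbation set that is learned from data is a useful threat model only if it captures the perturbations it was trained on. Wong and Kolter proved that a conditional variational autoencoder does so in two senses: its perturbation set contains a close approximation of the perturbed example, and its truncated prior gives that example high likelihood. Their argument goes through four lemmas and a corollary, which involve the Lambert $W$ function and a case analysis of a constrained quadratic in each latent coordinate. In this paper, we derive both guarantees from the triangle inequality, applied once to the affine map between the prior and the posterior and once to its inverse. The proof takes about a page and needs no supporting lemma. It gives the original constants in the first guarantee and a constant at least as good in the second, where the leading term in the exponent is now optimal.
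\end{abstract}

\section{Introduction}
Defenses such as adversarial training \citep{madry} and randomized smoothing \citep{cohen} need a precise description of the perturbations that a model should withstand. For effects like weather or lighting, such a description is hard to write by hand. \citet{wk} proposed to learn one from pairs of examples, by training a conditional variational autoencoder (CVAE) and decoding a ball in its latent space. Their main theoretical result, stated as two theorems, is that a CVAE with a good training objective has the \emph{necessary subset} and \emph{sufficient likelihood} properties.

The obstacle in both theorems is that training controls the reconstruction error under the posterior, while the perturbation set is a ball around the prior. The original proof connects the two distributions separately for each theorem, and for the second it works one coordinate at a time. This suggests the following question:

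\begin{center}
\emph{Is there one elementary estimate behind both guarantees?}
\end{center}

We show that the triangle inequality is such an estimate. Every latent point has a standardized coordinate $u$ under the prior and a standardized coordinate $v$ under the posterior, and the two are related by an affine map. Bounding $\|u\|$ in terms of $\|v\|$ puts most of the posterior inside the latent ball, which gives the first theorem. Bounding $\|v\|$ in terms of $\|u\|$ gives the second, because the ratio of the two densities is a constant times $\exp(\frac12\|v\|^2-\frac12\|u\|^2)$. Section~\ref{sec:cvae} states the theorems, and Appendices~\ref{app:setup}--\ref{app:two} contain the entire proof.

\section{Background and related work}

\paragraph{Guarantees for learned perturbation sets}
The definitions and both theorems are due to \citet{wk}, who build on the CVAE of \citet{sohn} and the variational autoencoder of \citet{kingma}. Later work on verification relies on these guarantees by citation \citep{wu}, and the original proof is the only earlier one we know of. We keep its outer strategy, which is averaging followed by the triangle inequality for the first theorem, and a change of measure for the second. Our proof differs in how it obtains the estimates that this strategy needs, which is where most of the original work lies. The main saving is in the second theorem, as summarized in Table~\ref{table:compare}.

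\paragraph{Comparing Gaussian distributions}
\citet{zhang} use the Lambert $W$ function to find the largest reverse KL divergence between Gaussians with a given forward divergence. Their extremal example shrinks a single direction, and we use the same example for our lower bound. To avoid the Lambert function, we split the KL divergence into non-negative terms. This split is the affine case of the calculation behind the transportation inequality of \citet{talagrand}. A supplementary result in Appendix~\ref{app:discussion} uses a case of the stochastic ordering of folded normals, which was characterized by \citet{horn}. We prove what we need from each of these sources.

\section{Perturbation sets and their measures of quality}
Let $x\in\mathbb R^m$ be a perturbed version of an example $y$. Throughout, $\|\cdot\|$ is the Euclidean norm, and products and quotients of vectors are taken entrywise. A measurable generator $g$, together with a latent mean $\mu(y)\in\mathbb R^k$ and scale $\sigma(y)\in(0,\infty)^k$, defines the perturbation set
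$$\mathcal S(y)=\{g(z,y) : z=u\cdot\sigma(y)+\mu(y),\ \|u\|\le\epsilon\}.$$
The probabilistic version draws $u$ from $p_r$, the standard normal distribution conditioned on $\|u\|\le r$, and then draws an example from $p(\cdot|z,y)=\mathcal N(g(z,y),I)$. In this setting, the two properties of \citet{wk} take the following form.

\begin{definition}
The \emph{necessary subset property} holds for $(x,y)$ with error $\delta$ if some $x'\in\mathcal S(y)$ has $\|x'-x\|^2\le\delta$.
\end{definition}

\begin{definition}
The \emph{sufficient likelihood property} holds for $(x,y)$ with likelihood $\lambda$ if $\E_{p_r(u)}[p(x|z,y)]\ge\lambda$, where $z=u\cdot\sigma(y)+\mu(y)$.
\end{definition}

\section{Guarantees for conditional variational autoencoders}
\label{sec:cvae}
A CVAE pairs the decoder $p(x|z,y)$ with a posterior and a prior on $\mathbb R^k$,
$$q(z|x,y)=\mathcal N(\mu(x,y),\sigma^2(x,y)),\qquad p(z|y)=\mathcal N(\mu(y),\sigma^2(y)),$$
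both with positive diagonal covariance. The only hypothesis is a bound on each part of the training objective.

\begin{assumption}
\label{ass}
For some numbers $R$ and $K_1,\dots,K_k$,
$$\E_{q(z|x,y)}[\log p(x|z,y)]\ge R,\qquad KL\big(q(z_i|x,y)\,\|\,p(z_i|y)\big)\le\tfrac12K_i\quad\text{for all } i.$$
\end{assumption}

The factor $\frac12$ matches Assumption 1 of \citet{wk} and the calculations in their proofs. The statements in their appendix omit it, and we cover that reading as well in Proposition~\ref{prop:half}.

To state the results, fix $0<\alpha<1$ and let $r$ be the radius of the centered ball that has mass $1-\alpha$ under $\mathcal N(0,I_k)$. Let $a_i$ and $b_i$ be the infimum and supremum of
$$I_i=\{t>0 : t^2-1-2\log t\le K_i\},$$
which is the set of ratios of standard deviations that Assumption~\ref{ass} allows in coordinate $i$. Finally, put
$$A=\min_i a_i,\qquad B=\max_i b_i,\qquad \delta=-\frac{2R+m\log(2\pi)}{1-\alpha}.$$
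Equation~\eqref{eq:ab} gives closed-form bounds on $a_i$ and $b_i$. The first theorem is the necessary subset property.

\begin{theorem}
\label{thm:one}
Under Assumption~\ref{ass}, some $z$ satisfies
$$\left\|\frac{z-\mu(y)}{\sigma(y)}\right\|\le\epsilon:=Br+\sqrt{\sum_iK_i}\qquad\text{and}\qquad\|g(z,y)-x\|^2\le\delta.$$
If $R\to-\frac m2\log(2\pi)$ and every $K_i\to0$, then $\epsilon\to r$ and $\delta\to0$.
\end{theorem}

The second theorem bounds the average error under the truncated prior. By Jensen's inequality, it gives the sufficient likelihood property with $\lambda=(2\pi)^{-m/2}e^{-H\delta/2}$.

\begin{theorem}
\label{thm:two}
Under Assumption~\ref{ass},
$$\E_{p_r(u)}\left[\|g(u\cdot\sigma(y)+\mu(y),y)-x\|^2\right]\le H\delta,$$
where
$$H=\Big(\prod_ib_i\Big)\exp\left(\frac{(r/A+M)^2-r^2}{2}\right),\qquad M=\sqrt{\sum_i K_i/a_i^2}.$$
\end{theorem}

The shorter proof loses nothing in the constants. The values of $B$, $\epsilon$ and $\delta$ are those of \citet{wk}, and $H$ is never larger than theirs. As in the original, $H$ is an exponential whose exponent involves $1/a_i^2$, so it is doubly exponential in large $K_i$. Appendix~\ref{app:discussion} checks the comparison and shows that this growth cannot be avoided.

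\begin{table}[t]
\caption{The steps of the original proof and their counterparts in this paper.}
\label{table:compare}
\centering
\begin{tabular}{p{0.52\linewidth}p{0.38\linewidth}}
\toprule
\citet{wk} & This paper\\
\midrule
Averaging over a ball (Lemma 1), then the triangle inequality & The same argument\\[3pt]
Inverting $t-\log t$ with two branches of the Lambert function (Lemmas 2 and 3) & The inequality $\log t\le t-1$\\[3pt]
Maximizing a quadratic, with cases for its concavity, its vertex and each endpoint (Lemma 4) & The triangle inequality for the inverse map\\[3pt]
Reparameterizing again (Corollary 1), enlarging the ball to a cube, and multiplying $k$ bounds & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We gave a short proof that a CVAE perturbation set has the necessary subset and sufficient likelihood properties. The KL term of the objective limits how much the affine map from prior to posterior can shift, stretch and shrink the latent space. The limits on shifting and stretching give the first property, and the limits on shifting and shrinking give the second. Treating the latent ball as a whole removes the coordinatewise optimization and also improves the constant.

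\begin{thebibliography}{9}
\bibitem[Cohen et~al.(2019)]{cohen}
J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.

\bibitem[Horn(1988)]{horn}
P.~S. Horn. On the stochastic ordering of absolute univariate Gaussian random variables. \emph{Annals of Statistics}, 16(3):1327--1329, 1988.

\bibitem[Kingma and Welling(2014)]{kingma}
D.~P. Kingma and M.~Welling. Auto-encoding variational Bayes. In \emph{ICLR}, 2014.

\bibitem[Madry et~al.(2018)]{madry}
A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.

\bibitem[Sohn et~al.(2015)]{sohn}
K.~Sohn, H.~Lee, and X.~Yan. Learning structured output representation using deep conditional generative models. In \emph{NeurIPS}, 2015.

\bibitem[Talagrand(1996)]{talagrand}
M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6(3):587--600, 1996.

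\bibitem[Wong and Kolter(2021)]{wk}
E.~Wong and J.~Z. Kolter. Learning perturbation sets for robust machine learning. In \emph{ICLR}, 2021. arXiv:2007.08450.

\bibitem[Wu et~al.(2022)]{wu}
H.~Wu, T.~Tagomori, A.~Robey, F.~Yang, N.~Matni, G.~Pappas, H.~Hassani, C.~Pasareanu, and C.~Barrett. Toward certified robustness against real-world distribution shifts. arXiv:2206.03669, 2022.

\bibitem[Zhang et~al.(2021)]{zhang}
Y.~Zhang, W.~Liu, Z.~Chen, J.~Wang, and K.~Li. On the properties of Kullback-Leibler divergence between multivariate Gaussian distributions. arXiv:2102.05485, 2021.
\end{thebibliography}

\appendix
\section{Theoretical results}
We first rewrite Assumption~\ref{ass} in the coordinates of the prior, and then prove the two theorems. The closing discussion is not used in either proof.

\subsection{The assumption in standardized coordinates}
\label{app:setup}
Substitute $z=u\cdot\sigma(y)+\mu(y)$, and write $f(u)=\|g(z,y)-x\|^2\ge0$. In the variable $u$, the prior is the standard normal density $p$, and the posterior is the normal density $q$ with mean and standard deviations
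$$\nu=\frac{\mu(x,y)-\mu(y)}{\sigma(y)},\qquad s=\frac{\sigma(x,y)}{\sigma(y)}.$$
Thus $v=(u-\nu)/s$ is standard normal under $q$. We have $\log p(x|z,y)=-\frac12f(u)-\frac m2\log(2\pi)$, and the KL divergence in coordinate $i$ is $\frac12(\nu_i^2+s_i^2-1-2\log s_i)$. So Assumption~\ref{ass} says that
\begin{equation}
\label{eq:ass}
\E_q[f]\le(1-\alpha)\delta,\qquad \nu_i^2+(s_i-1)^2+2(s_i-1-\log s_i)\le K_i.
\end{equation}
Since $\log t\le t-1$, all three terms in the last sum are non-negative. Hence
\begin{equation}
\label{eq:par}
\nu_i^2\le K_i,\qquad a_i\le s_i\le b_i.
\end{equation}
The same split shows that each $t\in I_i$ satisfies $|t-1|\le\sqrt{K_i}$ and $-\log t\le K_i/2+1-t$. As $1\in I_i$, we get
\begin{equation}
\label{eq:ab}
e^{-K_i/2-\sqrt{K_i}}\le a_i\le1\le b_i\le1+\sqrt{K_i}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:one}}
For the first theorem, we bound $\|u\|$ in terms of $\|v\|$.

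\begin{proof}
The event $\|v\|\le r$ has probability $1-\alpha$ under $q$. By \eqref{eq:ass} and $f\ge0$, the conditional mean of $f$ on this event is at most $\delta$, so some point $u$ of the event has $f(u)\le\delta$. By the triangle inequality and \eqref{eq:par}, this point satisfies
$$\|u\|=\|s\cdot v+\nu\|\le B\|v\|+\|\nu\|\le Br+\sqrt{\textstyle\sum_iK_i}.$$
Take $z=u\cdot\sigma(y)+\mu(y)$. The limit of $\delta$ follows from its definition, and the limit of $\epsilon$ holds because $B\to1$ by \eqref{eq:ab}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\label{app:two}
For the second theorem, we bound $\|v\|$ in terms of $\|u\|$.

\begin{proof}
By the triangle inequality and \eqref{eq:par},
$$\|v\|=\|u/s-\nu/s\|\le\|u\|/A+M.$$
Since $A\le1$, the polynomial $(t/A+M)^2-t^2$ has non-negative coefficients, so on $[0,r]$ it is largest at $t=r$. Therefore, whenever $\|u\|\le r$,
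\begin{equation}
\label{eq:ratio}
\frac{p(u)}{q(u)}=\Big(\prod_is_i\Big)\exp\left(\frac{\|v\|^2-\|u\|^2}{2}\right)\le H.
\end{equation}
Using $f\ge0$ and \eqref{eq:ass}, we conclude that
\[
\E_{p_r}[f]=\frac1{1-\alpha}\int_{\|u\|\le r}f(u)p(u)\,du\le\frac{H}{1-\alpha}\,\E_q[f]\le H\delta.\qedhere
\]
\end{proof}

\subsection{Discussion of theoretical results}
\label{app:discussion}

\paragraph{Comparison with the original constants}
The Lambert function values in \citet{wk} are the endpoints of $\{w>0:w-\log w\le K_i+1\}$. Setting $w=t^2$ shows that these are $a_i^2$ and $b_i^2$. Their $B$ is the largest square root of an upper endpoint, so it equals ours.

Their $H$ is a product over coordinates of factors $be^{\max(C_1,C_2)}$, where $C_2=(r+\sqrt{K_i})^2/a^2-r^2$ and $[a,b]$ is an interval containing $s_i$. Whether this interval is taken to be $[a_i^2,b_i^2]$ or the tighter $[a_i,b_i]$, the product is at least $(\prod_ib_i)e^{L}$, where
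$$L=r^2\sum_i\big(a_i^{-2}-1\big)+2r\sum_i\frac{\sqrt{K_i}}{a_i^2}+M^2.$$
Put $d=r/A-r\ge0$. The first term is at least $r^2(A^{-2}-1)=2rd+d^2$, and the second is at least $2rM$ because $a_i\le1$. Thus
$$L\ge2r(d+M)+d^2+M^2\ge r(d+M)+\tfrac12(d+M)^2=\tfrac12\big((r/A+M)^2-r^2\big),$$
so our $H$ is at most theirs. When the $K_i$ are equal and positive, the coefficient of $r^2$ in the exponent is smaller by a factor of at least $2k$.

\paragraph{The growth of $H$}
\citet{wk} describe their constant as exponential in $K_i$ and $r$. This has to be understood in the sense of their formula, because the next result shows that no valid constant has a logarithm that is polynomial in the $K_i$. It also shows that our coefficient $\frac12(A^{-2}-1)$ of $r^2$ in $\log H$ is optimal.

\begin{proposition}
Fix $\alpha$ and $K_1,\dots,K_k$, and let $\kappa=\max_iK_i$. Suppose that Theorem~\ref{thm:two} holds with $H'$ in place of $H$, for every CVAE and every $R$ satisfying Assumption~\ref{ass}. Then
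$$\log H'\ge\tfrac12r^2(e^{\kappa}-1)-\tfrac12\kappa\qquad\text{and}\qquad\log H'\ge\tfrac12r^2(A^{-2}-1)+\log A.$$
\end{proposition}

\begin{proof}
Choose $j$ with $K_j=\kappa$, so that $a_j=A$, and let $t\in I_j$. Take a standard normal prior, and a posterior with $\nu=0$, $s_j=t$ and $s_i=1$ for $i\ne j$. For $\|w\|<r$ and $0<\eta<r-\|w\|$, let
$$g(u,y)=x+\max(0,\eta-\|u-w\|)\,e_1,$$
and choose $R$ to give equality in Assumption~\ref{ass}. The hypothesis then reads $\int fp\le H'\int fq$. Letting $\eta\to0$ gives $H'\ge p(w)/q(w)$. Letting $w\to re_j$ in the identity in \eqref{eq:ratio} gives
$$H'\ge t\exp\big(\tfrac12r^2(t^{-2}-1)\big).$$
For the first bound take $t=e^{-\kappa/2}$, which lies in $I_j$. For the second let $t\to A$.
\end{proof}

\paragraph{The normalization of $K_i$}
If the factor $\frac12$ is dropped from Assumption~\ref{ass}, both theorems apply with $2K_i$ in place of $K_i$. This changes the values of $B$ and $H$, and it turns the additive term of $\epsilon$ into $\sqrt{2\sum_iK_i}$. The original proof has the same feature. For completeness, we show that the form $\epsilon=Br+\sqrt{\sum_iK_i}$ is valid under this reading too, since a larger $B$ makes the additive term unnecessary.

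\begin{proposition}
\label{prop:half}
Suppose that Assumption~\ref{ass} holds with $2K_i$ in place of $K_i$. Let $a_i',b_i'$ be the corresponding constants, and put $B'=\max_ib_i'\exp\big(K_i/(a_i')^2\big)$. Then Theorem~\ref{thm:one} holds with $\epsilon=B'r$, and hence also with $\epsilon=B'r+\sqrt{\sum_iK_i}$.
\end{proposition}

\begin{proof}
Let $Z$ be a standard normal variable with density $\phi$. For $\theta\in\mathbb R$ and $c=e^{\theta^2/2}$, we first show that
$$D(t):=\Pr(|Z+\theta|\le ct)-\Pr(|Z|\le t)\ge0\qquad\text{for all }t\ge0,$$
which is a case of the ordering studied by \citet{horn}. For $t>0$, the derivative $D'(t)=2\phi(ct)\cosh(\theta ct)-2\phi(t)$ has the sign of
$$t^{-2}\log\cosh(\theta ct)-\tfrac12(c^2-1).$$
This expression is non-increasing in $t$, because $\log\cosh\sqrt w$ vanishes at $w=0$ and has the decreasing derivative $\tanh(\sqrt w)/(2\sqrt w)$. So $D$ never increases after it has decreased. Since $D(0)=D(\infty)=0$, it is non-negative.

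Now take $\theta=\nu_i/s_i$. By \eqref{eq:par} for $2K_i$ we have $s_ic\le B'$, so $\Pr_q(|u_i|\le B't)\ge\Pr(|Z|\le t)$ for all $t\ge0$. The $u_i$ are independent under $q$. Coupling each $|u_i|$ by quantiles to its own independent copy $|Z_i|$ of $|Z|$ gives $|u_i|\le B'|Z_i|$ for all $i$. Hence $\Pr_q(\|u\|\le B'r)\ge1-\alpha$. The conditional mean of $f$ on this event is at most $\delta$, so one of its points has $f(u)\le\delta$. Finally, \eqref{eq:ab} shows that $B'\to1$ as all $K_i\to0$.
\end{proof}

\end{document}
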